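# A Short Proof of Regret and Instability Bounds for Interactive Allocation and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that allocates scarce items while learning its users' preferences needs both efficient allocations and prices that support them. Erginbas, Phade and Ramchandran state sublinear bounds on social welfare regret and instability for this problem, under contextual and low-rank preferences. We obtain all of these bounds, with their stated constants, from one short argument. One step of their algorithm has to be changed, because its instability can grow linearly. We replace the joint optimistic maximization by a bonus inversely proportional to the number of observations of each user-item pair. Regret and instability are then controlled by the same quadratic inequality. The argument also proves the welfare bounds for the original algorithm.

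## 1 INTRODUCTION

When recommended items are in limited supply, a recommendation system also runs a market. It decides who receives each item, and it posts prices at which no user should much prefer a different bundle. If preferences are known, a linear program and its dual solve both problems. Erginbas, Phade and Ramchandran (2022b), abbreviated EPR below, study the case in which preferences are learned from noisy feedback. Their Theorems 1 and 2 bound the lost welfare and the users' incentive to deviate by $\widetilde O(\sqrt T)$ over $T$ rounds, or by $\widetilde O(T^{3/4})$ when offers can be rejected. We refer throughout to their December 2022 arXiv version.

**Main Challenges:** The EPR algorithm maximizes welfare jointly over allocations and over reward matrices in a confidence set. The matrix it selects is optimistic about the selected allocation, but may underestimate the alternatives. Prices computed from it can therefore be too low. The instability proof in EPR fixes the optimal dual variable inside the maximization over matrices and asserts that the value is unchanged. This saddle-point property fails, and so does the conclusion (Section 4). Entrywise upper confidence bounds would avoid the problem, but directly summing the entrywise intervals loses a factor of about $\sqrt M$ in the contextual bound, where $M$ is the number of items.

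**Allocation and Pricing with an Additive Bonus:** The uncertainty about an allocation is the square root of a sum over its user-item pairs. We replace the square root by a tangent line. The linear part of the tangent is a bonus for each pair, and the constant part affects no decision. This gives a single matrix that is optimistic, up to that constant, about every collection of bundles the users might demand. The provider offers a market equilibrium of this matrix.

**Our Contributions**

- We prove the bounds of both EPR theorems, with the same constants and for arbitrary time-varying demands and capacities, for the algorithm with this one step changed.
- Appendix A contains the whole proof: a concentration argument followed by a few deterministic inequalities. It replaces some thirty statements in the EPR appendix and uses none of them. Its outside ingredients are Ville's inequality and duality for the bipartite allocation program.
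- For the original algorithm, we prove the welfare bounds and disprove the instability bounds. In the low-rank setting, no tie-breaking or pricing rule can repair its allocations.

### 1.1 Related Work

**Bandits in Economics:** Erginbas et al. (2022a) bound welfare regret in the low-rank model. Jagadeesan et al. (2021), building on Shapley and Shubik (1971), control instability in one-to-one markets by solving the primal and dual programs for entrywise upper confidence bounds. Our equilibrium step follows theirs, but needs only approximate optimism about sums of entries. We know of no other analysis giving the EPR bounds.

**Inverse-Count Bonuses:** Such bonuses appear in Kolter and Ng (2009), and their analogue for linear bandits in Jun et al. (2017) and Hung et al. (2021). Lee and Oh (2025) call optimism up to an additive constant *quasi-optimism*. The lower bound in our inequality (8) is the same completion of the square as in Lemma 1 of Oh and Lee (2026). What we add is its use in a market: the bonus is additive over pairs, so equilibrium prices exist, and the constant is paid only once per round for all users' deviations together.

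**Confidence Sets for Least Squares:** We use the Gaussian mixture method, as in Abbasi-Yadkori et al. (2011), and the covering argument of Russo and Van Roy (2013), a version of which also appears in EPR. Both are applied to one offset process of the kind studied by Liang et al. (2015).

## 2 PROBLEM SETTING

There are $N$ users, $M$ items and an unknown mean reward matrix $\Theta^*\in[0,1]^{N\times M}$. We write $\langle A,B\rangle=\sum_{u,i}A_{ui}B_{ui}$, and $|Y|$ for the number of ones in a binary matrix $Y$. For a price vector $p$, the capital letter $P$ denotes the matrix with every row equal to $p$. Inequalities and positive parts are entrywise.

Round $t$ has given nonnegative integer demands $d_t$ and capacities $c_t$. At most $n$ users have positive demand in any round. Define

$$\mathcal D_t=\{Y\in\{0,1\}^{N\times M}:Y\mathbf 1\le d_t\},\qquad \mathcal X_t=\{X\in\mathcal D_t:X^{\mathsf T}\mathbf 1\le c_t\}.$$

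Thus $\mathcal D_t$ describes what the users may ask for, and $\mathcal X_t$ what the provider can supply.

### 2.1 Optimal and Stable Allocations

The dual function of the allocation problem is $g_t(p;\Theta)=p^{\mathsf T}c_t+\max_{Y\in\mathcal D_t}\langle Y,\Theta-P\rangle$. Bipartite incidence matrices are totally unimodular, so linear programming duality (see Schrijver, 1986) gives, for every real matrix $\Theta$,

$$\min_{p\ge0}g_t(p;\Theta)=\max_{X\in\mathcal X_t}\langle X,\Theta\rangle.\tag{1}$$

### 2.2 Problem Formulation

In round $t$ the provider uses past observations to choose $X_t\in\mathcal X_t$ and prices $p_t$. It then observes a reward $R^t_{ui}$ for each pair in the support $\mathcal A_t$ of $X_t$.

**Definition 1.** The social welfare regret and the instability are

$$\mathcal R^{SW}=\sum_{t=1}^T\max_{X\in\mathcal X_t}\langle X-X_t,\Theta^*\rangle,\qquad \mathcal R^{I}=\sum_{t=1}^T\max_{Y\in\mathcal D_t}\langle Y-X_t,\Theta^*-P_t\rangle.$$

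The second maximum separates over rows. It is the total surplus that users would gain by choosing their own bundles.

### 2.3 Allowing Users to Reject Offers

In the model with rejections, an offered pair is accepted exactly when $\Theta^*_{ui}\ge p^t_i$. Each rejected pair adds $\Theta^*_{ui}$ to the welfare regret. In the instability, $\Theta^*-P_t$ is replaced by $(\Theta^*-P_t)_+$. Rewards are still observed for all offered pairs.

## 3 METHODOLOGY

We keep the assumptions of EPR.

**Assumption 1.** The errors $\epsilon^t_{ui}=R^t_{ui}-\Theta^*_{ui}$ are independent, and $\mathbb E\exp(x\epsilon^t_{ui})\le\exp(x^2\eta^2/2)$ for all real $x$, where $\eta>0$.

**Assumption 2.** We have $\Theta^*_{ui}=\langle f_u,\phi_i\rangle$ for vectors $f_u,\phi_i$ in the unit ball of $\mathbb R^R$.

The provider also knows a matrix $\Theta_\circ$ with $\|\Theta_\circ-\Theta^*\|_{\mathrm F}\le G$. Fix $\gamma\ge1$, $\alpha>0$ and $0<\delta<1/2$; the guarantees are vacuous for larger $\delta$. Let $n^t_{ui}$ count the observations of $(u,i)$ before round $t$, and put

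$$w_t(Y)=\Big(\sum_{u,i}\frac{Y_{ui}}{n^t_{ui}+\gamma}\Big)^{1/2},\qquad \bar w=\sqrt{\frac{2NM\log(1+T/\gamma)}{T}},\qquad b_t=\sqrt{8\eta^2\log\frac{4NMt^2}{\delta}}.$$

The confidence width is $w_t=w_t(X_t)$. This is the definition used in the proofs of EPR. Their main text omits the square root, which is needed (Remark 2).

> **Algorithm 1: Allocation and Pricing with an Additive Bonus**
>
> Given a class $\mathcal M$ of matrices, a radius $r>0$ and a parameter $\nu\ge0$, for $t=1,\dots,T$:
>
> 1. Choose $\widehat\Theta_t\in\mathcal M$ minimizing $\sum_{\tau<t}\sum_{(u,i)\in\mathcal A_\tau}(\Theta_{ui}-R^\tau_{ui})^2+\gamma\|\Theta-\Theta_\circ\|_{\mathrm F}^2$.
> 2. Define $\Theta_t$ by $\displaystyle\Theta^t_{ui}=\widehat\Theta^t_{ui}+\frac{r}{2\bar w\,(n^t_{ui}+\gamma)}$, and choose $X_t\in\arg\max_{X\in\mathcal X_t}\langle X,\Theta_t\rangle$.
> 3. Choose $\bar p_t\in\arg\min_{p\ge0}g_t(p;\Theta_t)$.
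> 4. Offer $X_t$ at prices $p_t=\bar p_t-\nu\sqrt{w_t}\,\mathbf 1$, and observe the rewards.

Ties may be broken arbitrarily. The *original algorithm* of EPR differs only in Step 2. There, $(X_t,\Theta_t)$ maximizes $\langle X,\Theta\rangle$ jointly over $\mathcal X_t$ and the confidence set defined below.

### 3.1 Contextual Allocation and Pricing

Suppose that the matrix $\Phi$ with rows $\phi_i$ is known. Let $\mathcal F$ consist of the matrices whose rows have the form $\Phi f$ with $\|f\|_2\le1$. Define

$$\rho_t=8\eta^2R\log\frac{3N}{\alpha\delta}+4\gamma G^2+2\alpha t\sqrt M\,(8+b_t),$$

$$\mathcal C_t=\Big\{\Theta\in\mathcal F:\ \max_u\sum_i(n^t_{ui}+\gamma)(\Theta_{ui}-\widehat\Theta^t_{ui})^2\le\rho_t\Big\}.$$

In this setting we take $\alpha\le3$. That condition is implicit in EPR, who use $(3/\alpha)^R$ to bound the size of a cover. Without an upper limit on $\alpha$, the quantity $\rho_t$ can be negative.

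**Lemma 1.** *For $\mathcal M=\mathcal F$ and any allocation policy, with probability at least $1-\delta$, we have $\Theta^*\in\mathcal C_t$ for all $t$.*

**Theorem 1.** *Let $\mathcal M=\mathcal F$, $r=\sqrt{n\rho_T}$ and $\kappa_T=8N\rho_T\log(1+T/\gamma)$. In the model with rejections, set $\nu=(4\rho_T/(nM^2))^{1/4}$. With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$\max\{\mathcal R^{SW},\mathcal R^I\}\le\sqrt{\kappa_TnMT}+\kappa_T^{1/4}(nMT)^{3/4}.$$

*Without rejections and with $\nu=0$, the bound is $\sqrt{\kappa_TnMT}$. The bounds on $\mathcal R^{SW}$ also hold for the original algorithm.*

Take $\gamma=1$ and $\alpha,\delta$ of order $(NMT)^{-1}$, and treat $\eta$ and $G$ as constants. The two bounds are then $\widetilde O((NR)^{1/4}(nMT)^{3/4})$ and $\widetilde O(\sqrt{NMnRT})$.

### 3.2 Low-Rank Allocation and Pricing

Suppose now that no features are known. Let $\mathcal L$ consist of the matrices of rank at most $R$ with entries in $[-1,1]$, and let $C_\alpha$ be its $\alpha$-covering number in Frobenius norm. Define

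$$\beta_t=8\eta^2\log(C_\alpha/\delta)+4\gamma G^2+2\alpha t\sqrt{NM}\,(8+b_t),$$

$$\mathcal Q_t=\Big\{\Theta\in\mathcal L:\ \sum_{u,i}(n^t_{ui}+\gamma)(\Theta_{ui}-\widehat\Theta^t_{ui})^2\le\beta_t\Big\}.$$

**Lemma 2.** *For $\mathcal M=\mathcal L$ and any allocation policy, with probability at least $1-2\delta$, we have $\Theta^*\in\mathcal Q_t$ for all $t$.*

**Theorem 2.** *Let $\mathcal M=\mathcal L$, $r=\sqrt{\beta_T}$ and $\lambda_T=8\beta_T\log(1+T/\gamma)$. In the model with rejections, set $\nu=(4\beta_T/(N^2M^2))^{1/4}$. With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$\max\{\mathcal R^{SW},\mathcal R^I\}\le\sqrt{\lambda_TNMT}+\lambda_T^{1/4}(NMT)^{3/4}.$$

*Without rejections and with $\nu=0$, the bound is $\sqrt{\lambda_TNMT}$. The bounds on $\mathcal R^{SW}$ also hold for the original algorithm.*

To read off the rates, factor a member of $\mathcal L$ as $UV^{\mathsf T}$, where $V$ has $\min(R,M)$ orthonormal columns. The factors have at most $(N+M)R$ entries, each of magnitude at most $\sqrt M$. Rounding them to a grid of mesh $\alpha/\mathrm{poly}(N,M)$ gives $\log C_\alpha=\widetilde O((N+M)R)$. With the parameters above, the bounds become $\widetilde O(((N+M)R)^{1/4}(NMT)^{3/4})$ and $\widetilde O(\sqrt{NM(N+M)RT})$.

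## 4 COUNTEREXAMPLES

The instability bounds do not hold for the original algorithm as stated. Our examples use noiseless rewards, which satisfy Assumption 1, and the parameters $\eta=\gamma=R=1$, $G=2$, $\delta=1/8$ and $\alpha=1/T$. Then $\rho_T,\beta_T=O(\log T)$, so all the claimed bounds are $o(T)$.

**Proposition 1.** *Consider the original algorithm with these parameters.*

*(a) In both settings, with or without rejections, there are an instance and a permitted way of breaking ties for which $\mathcal R^I\ge T$.*

*(b) In the low-rank setting without rejections, let $T$ be even and sufficiently large. However ties are broken, and whatever function of the history sets the prices, some instance with $N=M=2$ has $\mathcal R^I\ge T/4$.*

Part (b) is the reason for changing the allocation step. In the contextual setting with unit demands, a careful choice among the dual solutions suffices (Remark 1). We do not know whether such a choice gives the stated contextual bound for general demands.

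## 5 CONCLUSION

The regret and instability bounds stated by EPR are attained by offering an equilibrium of the least squares estimate plus an inverse-count bonus. The estimator, confidence radii and price discount are unchanged. Once the estimate is available, each round requires one linear program and its dual, and one inequality controls lost welfare, instability and rejections.

## A PROOFS FOR CONTEXTUAL AND LOW-RANK ALLOCATION AND PRICING

### A.1 Confidence Sets

In the contextual setting, least squares separates over rows, so we fix one row and restrict all matrices and sums to it. In the low-rank setting we use the whole matrix. Let $\sum'$ run over the observations $(\tau,u,i)$ made before round $t$, and set

$$Z_t(\Delta)=\sum\nolimits'\big(4\epsilon^\tau_{ui}\Delta_{ui}-\Delta_{ui}^2\big),\qquad \Delta_t=\widehat\Theta_t-\Theta^*.$$

Comparing the least squares objective at $\widehat\Theta_t$ and at $\Theta^*$ gives

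$$\sum\nolimits'\big((\Delta^t_{ui})^2-2\epsilon^\tau_{ui}\Delta^t_{ui}\big)+\gamma\|\widehat\Theta_t-\Theta_\circ\|_{\mathrm F}^2\le\gamma G^2.$$

Double this inequality and use $\|\Delta_t\|_{\mathrm F}^2\le2\|\widehat\Theta_t-\Theta_\circ\|_{\mathrm F}^2+2G^2$ to obtain

$$\sum_{u,i}(n^t_{ui}+\gamma)(\Delta^t_{ui})^2\le Z_t(\Delta_t)+4\gamma G^2.\tag{2}$$

It remains to bound $Z_t(\Delta_t)$. For fixed $\Delta$, Assumption 1 with $x=\Delta_{ui}/(2\eta^2)$ shows that $\exp(Z_t(\Delta)/(8\eta^2))$ is a nonnegative supermartingale starting at one. So is its average under any fixed probability measure $\mu$. Ville's (1939) inequality says that such a process ever exceeds $1/\delta'$ with probability at most $\delta'$. Hence, with probability at least $1-\delta'$,

$$\int\exp\big(Z_t(\Delta)/(8\eta^2)\big)\,d\mu(\Delta)\le1/\delta'\quad\text{for all }t.\tag{3}$$

The two lemmas correspond to two choices of $\mu$.

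**Proof of Lemma 1.** Put $a=\alpha\eta\sqrt M/3$ and $\delta'=\delta/N$. Let $\mu$ be the law of $\Phi v$, where $v$ is a centered Gaussian vector with covariance $(4\eta^2/a)I$. The quadratic part of $Z_t(\Phi v)$ is $-v^{\mathsf T}Vv$, where $V=\sum'\phi_i\phi_i^{\mathsf T}$ has trace at most $tM$. Completing the square shows that the integral in (3) equals

$$\det(I+V/a)^{-1/2}\exp\Big(\frac1{8\eta^2}\max_v\big\{Z_t(\Phi v)-a\|v\|_2^2\big\}\Big).$$

Since $\Delta_t=\Phi v$ for some $v$ with $\|v\|_2\le2$, we get

$$Z_t(\Delta_t)\le4a+8\eta^2\log(N/\delta)+4\eta^2\log\det(I+V/a).\tag{4}$$

For $x\ge0$ and $\alpha\le3$, we have $1+x\le(3/\alpha)^2\exp(\alpha^2x/9)$. Applying this to the $R$ eigenvalues of $V/a$ bounds the last term of (4) by $8\eta^2R\log(3/\alpha)+4at$. Also $4a(1+t)\le2\alpha t\sqrt M\,b_t$, because $b_t\ge2\eta$. Thus the right side of (2) is at most $\rho_t$. A union bound over the $N$ rows finishes the proof. ∎

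**Proof of Lemma 2.** Take an $\alpha$-cover of $\mathcal L$ of size $C_\alpha$. We may assume its entries lie in $[-1,1]$, since clipping only reduces distances to $\mathcal L$. Let $\mu$ be uniform on this cover translated by $-\Theta^*$, and let $\delta'=\delta$. By (3), every $\Delta'$ in the support of $\mu$ satisfies $Z_t(\Delta')\le8\eta^2\log(C_\alpha/\delta)$.

The sub-Gaussian tail bound gives $\mathbb P(|\epsilon^\tau_{ui}|>b_\tau/2)\le\delta/(2NM\tau^2)$. So, outside a further event of probability at most $\delta$, we have $|\epsilon^\tau_{ui}|\le b_\tau/2$ for all $\tau,u,i$.

Choose $\Delta'$ in the support with $\|\Delta_t-\Delta'\|_{\mathrm F}\le\alpha$. The absolute entries of this difference sum to at most $\alpha\sqrt{NM}$, so

$$Z_t(\Delta_t)-Z_t(\Delta')=\sum\nolimits'(4\epsilon^\tau_{ui}-\Delta^t_{ui}-\Delta'_{ui})(\Delta^t_{ui}-\Delta'_{ui})\le(2b_t+4)\,t\alpha\sqrt{NM}.$$

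Thus the right side of (2) is at most $\beta_t$. ∎

### A.2 Regret and Instability Bounds

We now prove Theorems 1 and 2 together for Algorithm 1. Work on the event of the relevant lemma; the rest is deterministic. Put

$$B=2r\bar w,\qquad z_t=w_t/\bar w.$$

Then $BT=\sqrt{\kappa_TnMT}$ in Theorem 1, and $BT=\sqrt{\lambda_TNMT}$ in Theorem 2.

**Widths.** The count of a pair increases each time it is offered. Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping,

$$\sum_{t=1}^Tw_t^2\le NM\sum_{k=0}^{T-1}\frac1{k+\gamma}\le2NM\log(1+T/\gamma)=T\bar w^2.$$

Jensen's inequality therefore gives

$$\sum_{t=1}^Tz_t^q\le T\qquad(0<q\le2).\tag{5}$$

**Equilibrium.** By (1), $g_t(\bar p_t;\Theta_t)=\langle X_t,\Theta_t\rangle$. Since $\bar p_t\ge0$ and $X_t$ respects the capacities, every $Y\in\mathcal D_t$ satisfies

$$\langle Y,\Theta_t-\bar P_t\rangle\le\langle X_t,\Theta_t\rangle-\bar p_t^{\mathsf T}c_t\le\langle X_t,\Theta_t-\bar P_t\rangle.\tag{6}$$

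**Approximate optimism.** A matrix $Y\in\mathcal D_t$ has at most $n$ nonzero rows. In either setting, Cauchy–Schwarz and the confidence lemma give

$$|\langle Y,\widehat\Theta_t-\Theta^*\rangle|\le w_t(Y)\Big(\sum_{u,i}Y_{ui}(n^t_{ui}+\gamma)(\widehat\Theta^t_{ui}-\Theta^*_{ui})^2\Big)^{1/2}\le r\,w_t(Y).\tag{7}$$

Write $z=w_t(Y)/\bar w$. The bound in (7) equals $Bz/2$, while the bonus $\langle Y,\Theta_t-\widehat\Theta_t\rangle$ equals $Bz^2/4$. As $z^2/4-z/2\ge-1/4$, we obtain the key inequality

$$\boxed{\,-\frac B4\le\langle Y,\Theta_t-\Theta^*\rangle\le B\Big(\frac z2+\frac{z^2}4\Big)\qquad\text{for all }Y\in\mathcal D_t.\,}\tag{8}$$

**Summation.** If the true matrix were $\Theta_t$, the outcome $(X_t,\bar p_t)$ would have zero regret by Step 2 and zero instability by (6). Its actual regret and instability in round $t$, without rejections, are therefore each at most

$$\max_{Y\in\mathcal D_t}\langle X_t-Y,\Theta_t-\Theta^*\rangle\le B\Big(\frac14+\frac{z_t}2+\frac{z_t^2}4\Big).\tag{9}$$

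By (5), these bounds sum to at most $BT$. This proves both theorems for Algorithm 1 without rejections.

### A.3 Extension to the Model with Rejections

Let $K=nM$ in Theorem 1 and $K=NM$ in Theorem 2. In both cases $|Y|\le K$ on $\mathcal D_t$ and $\nu^2=2r/K$. The discount is therefore

$$s_t=\nu\sqrt{w_t}=\sqrt{Bz_t/K},$$

and the bound to be proved is $BT+T\sqrt{BK}$.

**Instability.** The set $\mathcal D_t$ is closed under deleting pairs, so taking positive parts does not change $\max_{Y\in\mathcal D_t}\langle Y,\Theta^*-P_t\rangle$. It can only increase the surplus from $X_t$. Hence rejections do not increase instability at given prices.

Lowering the prices from $\bar p_t$ to $p_t$ adds at most $Ks_t=\sqrt{BKz_t}$ to (9). By (5), these additions sum to at most $T\sqrt{BK}$.

**Welfare.** Apply (6) to $X_t$ with one pair deleted. This shows that $\Theta^t_{ui}\ge\bar p^t_i$ for every offered pair, so a rejected pair has $\Theta^t_{ui}-\Theta^*_{ui}>s_t$. Let $J_t\le X_t$ be the indicator matrix of the rejected pairs. Since $w_t(J_t)\le w_t$, inequality (8) gives

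$$s_t|J_t|\le\langle J_t,\Theta_t-\Theta^*\rangle\le B\Big(\frac{z_t}2+\frac{z_t^2}4\Big).\tag{10}$$

If $s_t=0$, nothing is offered. In all cases, then, $|J_t|\le\sqrt{BK}\,(z_t^{1/2}/2+z_t^{3/2}/4)$. By (5), there are at most $T\sqrt{BK}$ rejections in total, and each adds at most one to the regret. This completes the proof of Theorems 1 and 2 for Algorithm 1. ∎

As in EPR, discounted prices may be negative. Truncating them at zero preserves the proof: every discount stays in $[0,s_t]$, and no item priced at zero is rejected.

## B PROOFS FOR THE ORIGINAL ALGORITHM

### B.1 Welfare Bounds

Here $\Theta_t$ lies in the confidence set, so (7) also holds with $\Theta_t$ in place of $\Theta^*$. Hence

$$\langle Y,\Theta_t-\Theta^*\rangle\le2r\,w_t(Y)\le Bz_t\qquad\text{for all binary }Y\le X_t.$$

Joint maximization gives $\max_{X\in\mathcal X_t}\langle X,\Theta^*\rangle\le\langle X_t,\Theta_t\rangle$. The regret in round $t$ before rejections is thus at most $Bz_t$.

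Since $X_t$ is optimal for $\Theta_t$, inequality (6) and the first inequality of (10) still hold. They give $s_t|J_t|\le Bz_t$, so $|J_t|\le\sqrt{BKz_t}$. Summing with (5) proves the remaining assertions of Theorems 1 and 2. ∎

**Remark 1.** Consider the contextual setting with all demands at most one, and put $U_{ui}=\max_{\Theta\in\mathcal C_t}\Theta_{ui}$. Because $\mathcal C_t$ is a product over rows, the original $X_t$ is optimal for $U$, and $\langle X_t,U\rangle=\langle X_t,\Theta_t\rangle$. As $\Theta_t\le U$, equation (1) shows that a minimizer of $g_t(\cdot\,;U)$ also minimizes $g_t(\cdot\,;\Theta_t)$.

With this permitted choice of $\bar p_t$, inequality (6) holds for $U\ge\Theta^*$. The instability before discounting is then at most $\langle X_t,U-\Theta^*\rangle\le Bz_t$, and the instability bounds of Theorem 1 follow as above. This is the argument of Jagadeesan et al. (2021).

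### B.2 Linear Instability

**Proof of Proposition 1(a).** Take two users of unit demand and one item of unit capacity, with $\phi_1=1$. Let $\Theta^*=(1,1)^{\mathsf T}$ and $\Theta_\circ=(1,0)^{\mathsf T}$. Here $\mathcal F=\mathcal L=[-1,1]^2$.

While only user 1 has been served, $\widehat\Theta_t=\Theta_\circ$. Serving user 1 with $\Theta_t=\Theta_\circ$ attains the largest possible value, one, and $\bar p_t=0$ is dual optimal. These choices may therefore be repeated in every round. The posted price is never positive, so user 2 forgoes a surplus of at least one each time. ∎

This example also exhibits the failed saddle point, since $g_t(\bar p_t;\Theta^*)=2>1=g_t(\bar p_t;\Theta_t)$.

**Proof of Proposition 1(b).** Consider the initial estimate and two possible true matrices

$$\Theta_\circ=\begin{pmatrix}1&0\\ 1/2&0\end{pmatrix},\qquad\Theta'=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad\Theta''=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$

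All three have rank one and the same diagonal. Both $\Theta'$ and $\Theta''$ satisfy Assumption 2 and lie within distance $G$ of $\Theta_\circ$. As long as only diagonal pairs have been offered, $\widehat\Theta_t=\Theta_\circ$.

For the first $T/2$ rounds, let $d_t=c_t=(0,1)$. The pair $(2,2)$ is offered each time, because $\mathcal Q_t$ contains

$$\Theta(h)=\begin{pmatrix}1&2h\\1/2&h\end{pmatrix}$$

for all small $h>0$. In the remaining rounds, let $d_t=c_t=(1,1)$. We show by induction that the algorithm then always chooses the diagonal allocation.

Put $m=n^t_{22}\ge T/2$ and $h=\sqrt{\beta_t/(m+5)}$. For large $T$ we have $h\le1/8$. The weighted squared distance from $\Theta(h)$ to $\Theta_\circ$ is $4h^2+(m+1)h^2=\beta_t$. So the diagonal allocation has optimistic value at least $1+h$, whereas a single pair has value at most one.

Suppose the antidiagonal allocation had value at least $1+h$ under some $\Theta\in\mathcal Q_t$. The rank condition and $(1-\Theta_{12})(1-\Theta_{21})\ge0$ give

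$$|\Theta_{22}|\ge\Theta_{11}\Theta_{22}=\Theta_{12}\Theta_{21}\ge\Theta_{12}+\Theta_{21}-1\ge h.$$

Moreover,

$$\Theta_{12}^2+(\Theta_{21}-\tfrac12)^2\ge\tfrac12(\Theta_{12}+\Theta_{21}-\tfrac12)^2\ge\tfrac18>4h^2.$$

The weighted squared distance from $\Theta$ to $\Theta_\circ$ would then exceed $(m+5)h^2=\beta_t$. This contradiction completes the induction.

The two instances thus produce the same history, and hence the same prices. In each of the last $T/2$ rounds, user 1 under $\Theta'$ would gain $p^t_1-p^t_2$ by switching items. User 2 under $\Theta''$ would gain $1-p^t_1+p^t_2$. These gains sum to one, and every user's instability is nonnegative. So one of the two instances has $\mathcal R^I\ge T/4$. ∎

**Remark 2.** The square root in the definition of $w_t$ is needed even for the welfare bound. Use the parameters of Section 4 with one user, one item, unit demand and capacity, $\phi_1=1$ and $\Theta^*=\Theta_\circ=1/2$. The original contextual algorithm may choose $\bar p_t=\min\{1,\,1/2+\sqrt{\rho_t/t}\}$. Without the square root, the discount would be $\nu/\sqrt t$. Since $\rho_t\ge8\log T$ and $\nu=O((\log T)^{1/4})$, every offer after round $4\nu^2$ would be rejected when $T$ is large.
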